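# Optimal Length of Bitwise-OR Sketches for Sparse Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** BinSketch, due to Pratap, Bera and Revanuru, compresses a binary vector with at most $\psi$ ones to about $\psi^{3/2}$ bits and estimates inner products with error $O(\sqrt\psi)$. Its sketches can be merged by bitwise OR. We determine how far this result can be improved among all sketches with that property. Let the permitted additive error be $\Delta$, let the success probability be $2/3$, and put $q=\psi/(\Delta+1)^2$. Assume that $q$ exceeds an absolute constant and that the dimension is at least $\psi q$. If each input coordinate may set at most $t\le\log_2q$ bits, the optimal length is $\Theta(t\psi q^{1/t})$. With no limit on $t$, it is $\psi(\ln q\pm O(\ln\ln q))/\ln^22$. In particular, two bits per coordinate give the exact inner product at length $O(\psi^{3/2})$. The same bounds hold for Hamming distance and for counting defectives by non-adaptive group tests. The lower bounds allow arbitrary hashing and arbitrary estimators. Our matching estimator uses exhaustive search.

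## I. Introduction

Documents, transactions and user profiles are often stored as binary vectors with a huge dimension $d$ and at most $\psi$ ones. BinSketch [1] hashes every coordinate to one of $N$ cells and stores the OR of each cell. At constant failure probability, [1] takes $N=\Theta(\psi^{3/2})$ and proves that inner products can be estimated with error $O(\sqrt\psi)$. That paper ends by asking whether the error can be reduced, and for a lower bound on the length.

The OR operation is what makes this sketch convenient. An insertion sets a bit without reading anything, a repeated insertion is harmless, and the sketch of a union is the OR of the sketches. We answer both questions for the class of all sketches that keep these properties.

### A. Our Contribution

We identify binary vectors with their supports. An **OR-sketch** of length $N$ is a random family of sets $S_1,\dots,S_d\subseteq[N]$, chosen independently of the data, with any joint distribution. The sketch of $a$ is

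$$a_s=\bigcup_{i\in a}S_i .$$

Every map that sends $0$ to $0$ and commutes with bitwise OR has this form. The sketch has **weight** at most $t$ if $|S_i|\le t$ for all $i$. BinSketch has weight one.

An estimator is any function of $a_s$, $b_s$ and the shared randomness. For an integer $\Delta\ge0$, the sketch has **accuracy** $\Delta$ if some estimator is within $\Delta$ of $\mathrm{IP}(a,b)=|a\cap b|$ with probability at least $2/3$, for every pair of $\psi$-sparse vectors. Accuracy $0$ means an exact answer. Throughout, $q=\psi/(\Delta+1)^2$.

**Theorem 1 (Optimal length).** *There is an absolute constant $q_0$ such that the following holds whenever $q\ge q_0$ and $d\ge\psi q$.*

1. *For every integer $1\le t\le\log_2q$, the least length of an OR-sketch with weight at most $t$ and accuracy $\Delta$ is $\Theta(t\psi q^{1/t})$. The implied constants are absolute.*
2. *With no restriction on the weight, the least length is*
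$$\frac{\psi}{\ln^22}\big(\ln q\pm O(\ln\ln q)\big).$$

*Both statements also hold for estimating the Hamming distance $\mathrm{Ham}(a,b)$, and for estimating $|a|$ from $a_s$.*

**Table I.** Optimal lengths under the hypotheses of Theorem 1.

| Weight | Accuracy $\Delta$ | Exact answer |
|---|---|---|
| $1$ | $\Theta(\psi q)$ | $\Theta(\psi^2)$ |
| $2$ | $\Theta(\psi\sqrt q)$ | $\Theta(\psi^{3/2})$ |
| $t$ | $\Theta(t\psi q^{1/t})$ | $\Theta(t\psi^{1+1/t})$ |
| unrestricted | $(1+o(1))\,\psi\ln q/\ln^22$ | $(1+o(1))\,\psi\ln\psi/\ln^22$ |

At length of order $\psi^{3/2}$, the best error at weight one is therefore of order $\psi^{1/4}$. A second bit per coordinate removes the error altogether.

Theorem 1 follows from a more precise relation. Put $r=N/\psi$ and

$$\varphi=\big(1-e^{-t/r}\big)^t .$$

This is the classical formula for the false-positive rate of a Bloom filter with $t$ hash functions [2]. In the ranges stated next, the best squared error is $\psi\varphi$, up to a factor polynomial in $t$. We write $C$ for a sufficiently large absolute constant.

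**Theorem 2 (Construction).** *Let $t$ be an integer with $1\le t\le r\ln2$, $\psi\ge t^4$ and $Ct^{20}\varphi\le1$. For every $d$ there is an OR-sketch of length at most $N$ and weight $t$ with integer-valued estimators of $|a|$, $\mathrm{IP}(a,b)$ and $\mathrm{Ham}(a,b)$. On $\psi$-sparse inputs, each has mean square error at most $Ct^{20}\psi\varphi$.*

**Theorem 3 (Lower bound).** *Let $d\ge\psi q$. An OR-sketch of length $N$ cannot have accuracy $\Delta$ in either of the following cases.*

1. *Its weight is at most $t$, where $1\le t\le r\ln2$ and $q\varphi\ge Ct^2$.*
2. *Its weight is arbitrary, $r\ge1$ and $q\,e^{-r\ln^22}\ge Cr^6$.*

*This remains true if the estimator is also given $|a|$ and the whole vector $b$. Under the same conditions, no estimator that sees $a_s$ is within $\Delta$ of $|a|$ with probability $2/3$ for every $\psi$-sparse $a$.*

Informally, about $\psi\varphi$ coordinates of $a$ set only bits that other coordinates have already set. The lower bound shows that every design has such hidden coordinates, and that their number fluctuates by about $\sqrt{\psi\varphi}$. The construction counts almost all the other coordinates and corrects for the expected number that it misses.

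### B. Related work

*Estimators for Bloom filters.* Linear counting [3], the Bloom filter estimators of [2, 4] and the estimator of [1] use the numbers of ones in the sketches and in their intersection. Such counts give a cardinality variance of order $\psi^2/N$, even with several hash functions. Theorem 2 gives $O_t(\psi(\psi/N)^t)$ for fixed $t$, and exponential decay in $N/\psi$ for the best $t$.

*Unrestricted encodings.* Pagh, Stöckel and Woodruff [5] proved lower bounds for summaries of set intersection. Green-Maimon and Zamir [6] characterized, up to constant factors, the communication needed to estimate an intersection size with additive error. This includes an $\Omega(\psi\log\psi)$ one-way bound for errors polynomially smaller than $\sqrt\psi$.

No bound for unrestricted encodings can imply Theorem 1. A weight-one sketch of length $O(\psi q)$ has at most $\psi$ ones, so it can be stored in $\psi\log_2q+O(\psi)$ bits. Theorem 1 shows that merging by bitwise OR costs asymptotically a factor $1/\ln2\approx1.44$ more than this encoding. At bounded weight it costs a factor $q^{\Omega(1)}$ more.

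*Connection with group testing.* An OR-sketch is a non-adaptive group testing design, and the closest techniques come from that field. Aldridge [7] used totally disguised items and a correlation inequality to prove lower bounds. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [8] developed this into the sharp threshold for *identifying* the defectives, which contains the term $\psi\ln\psi/\ln^22$. Identification with few tests per item is studied in [9, 10].

Our Lemma 8(1) is the disguised-item calculation of [7, 8]. For $\Delta=0$, the leading term of our unrestricted upper bound can also be obtained by hashing and then applying [11], and the lower bound is close in spirit to [8]. Identification bounds do not give the trade-off for positive $\Delta$, where about $\Delta^2$ items may be missed. Previous work on *counting* defectives concerns multiplicative approximation (see [12]) or adaptive tests [13]. We know of no earlier sharp bound for non-adaptive counting with additive error.

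Our construction borrows blocks and tables of bit patterns from Putze, Sanders and Singler [14]. Its decoder is a two-set version of the smallest satisfying set rule [15]. The lower bound uses the two-round exposure familiar from random graphs.

### C. Applicability of our results

*Distributed and streaming data.* Our sketches can be built at different sites from overlapping data and merged by OR. The guarantees apply as long as the merged vectors are $\psi$-sparse. The weight is the number of bits written per insertion, so Theorem 1 gives the trade-off between update cost, length and error.

*Pooled testing.* Suppose that at most $\psi$ of $d\ge\psi q$ items are defective. Counting them to within $\Delta$ takes $(1+o(1))\psi\ln q/\ln^22$ non-adaptive tests as $q\to\infty$. If each sample can be divided among only $t\le\log_2q$ tests, it takes $\Theta(t\psi q^{1/t})$ tests.

## II. Background

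| Notation | Meaning |
|---|---|
| $d,\ \psi$ | dimension and sparsity bound |
| $N,\ t$ | length and weight of the sketch |
| $r,\ q$ | $N/\psi$ and $\psi/(\Delta+1)^2$ |
| $u,\ \theta$ | $t/r$ and $1-e^{-u}$ |
| $\varphi$ | $\theta^t$ |

All constants in $O(\cdot)$ are absolute. For $u\le\ln2$ we have $u/2\le\theta\le u$. We use the following standard facts; see [16] for the concentration and correlation inequalities.

*Efron–Stein inequality.* If $Z$ is a function of independent variables and $Z_k$ does not depend on the $k$-th variable, then $\operatorname{Var}Z\le\sum_k\mathbb E(Z-Z_k)^2$.

*Harris's inequality.* For increasing events determined by independent bits, the probability of their intersection is at least the product of their probabilities.

*McDiarmid's inequality.* Suppose a function of $k$ independent variables changes by at most $1$ when one variable changes. Then it exceeds its mean by $x$ with probability at most $e^{-2x^2/k}$.

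*Binomial estimates.* If $Z$ is binomial with mean at most $\nu$, then $\Pr[Z\ge(1+x)\nu]\le e^{-x^2\nu/3}$ for $0<x\le1$, and $\mathbb EZ^k\le(\nu+k)^k$ for integers $k\ge1$. Every value of $\mathrm{Bin}(k,1/2)$ has probability at most $1/\sqrt k$.

## III. Analysis of BlockSketch

In this section we assume the hypotheses of Theorem 2. Set

$$B=\lfloor\psi/t^4\rfloor,\qquad \mu=\psi/B,\qquad m=\lfloor\mu/u\rfloor,\qquad \bar\varphi=e^{17}\varphi,\qquad n=\lceil1/(\mu\bar\varphi)\rceil .$$

Then $t^4\le\mu\le2t^4$ and $m\ge t^4$. Since $\mu/u\le m+1$ and $\mu\bar\varphi\le1$, we also have

$$\frac\mu m\le u\Big(1+\frac1t\Big)\le4\theta,\qquad \frac1{\mu\bar\varphi}\le n\le\frac2{\mu\bar\varphi}.\tag{1}$$

**Definition 4 (BlockSketch).** The sketch has $B$ blocks, each with $t$ rows of $m$ cells. A *word* consists of one cell from each row of a block. Every block has its own table of $n$ independent uniform words, labelled $1,\dots,n$. Every coordinate $i\in[d]$ independently chooses a uniform block and a uniform label. The set $S_i$ is the word with that label in that block.

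The weight is $t$ and the length is $Btm\le N$.

Let $V,V'$ be the contents of one block in two sketches. A pair of label sets $(A,A')$ *explains* $(V,V')$ if the words of $A$ have union $V$ and the words of $A'$ have union $V'$. Let $\omega(V,V')$ be the least value of $|A\cup A'|$ over explaining pairs.

Write $z(a,b)=(|a|,|b|,|a\cup b|)$, and let $\mathcal Z$ be the set of these triples over all $\psi$-sparse pairs. By symmetry, the expectation of the vector $Z$ in Algorithm 1 depends only on $z=z(a,b)$. Denote it by $F(z)$.

> **Algorithm 1: BlockSketch estimation**
>
> **Input:** sketches $a_s,b_s$, with blocks $a_s^\beta,b_s^\beta$.
>
> 1. Compute $Z=\sum_\beta\big(\omega(a_s^\beta,\emptyset),\ \omega(\emptyset,b_s^\beta),\ \omega(a_s^\beta,b_s^\beta)\big)$.
> 2. Choose $\hat z\in\mathcal Z$ minimizing $\|F(\hat z)-Z\|_\infty$.
> 3. Return $\hat z_1$ for $|a|$, $\ \hat z_1+\hat z_2-\hat z_3$ for $\mathrm{IP}(a,b)$, and $2\hat z_3-\hat z_1-\hat z_2$ for $\mathrm{Ham}(a,b)$.

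To estimate $|a|$ alone, take $b=\emptyset$.

### A. The error in one block

Call a set of cells in a block *thin* if it has at most $(1+17/t)\theta m$ cells in every row. A fresh uniform word lies inside a given thin set with probability at most $\bar\varphi$.

**Observation 5.** *The union of at most $\mu(1+2/t)$ independent uniform words is thin, except with probability $O(\varphi)$.*

The proof is in Appendix A.

**Lemma 6.** *Fix $\psi$-sparse $a,b$ and a block $\beta$. Let $X\subseteq a$ and $Y\subseteq b$ be the coordinates that choose $\beta$, and put $J=|X\cup Y|$. The deficit $D=J-\omega(a_s^\beta,b_s^\beta)$ is a nonnegative integer, and*

$$\mathbb ED^2\le\eta,\qquad\text{where }\eta=O(t^{20}\varphi).$$

*The same bound holds conditionally on one specified coordinate choosing $\beta$.*

*Proof.* The true labels explain the block, so $0\le D\le J$. With or without the conditioning, $|X|$ and $|Y|$ are each stochastically at most $1+\mathrm{Bin}(\psi,1/B)$, and $J$ is stochastically at most $1+\mathrm{Bin}(2\psi,1/B)$. Hence

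$$\mathbb EJ^k\le(11\mu)^k\qquad\text{for }1\le k\le4t+4 .$$

Call the block *heavy* if $|X|$ or $|Y|$ exceeds $\mu(1+2/t)$, and *light* otherwise. Since $\mu/t\ge1$, the block is heavy with probability at most $2e^{-\mu/(3t^2)}\le2e^{-t^2/3}$.

**Repeated labels.** Given $X$ and $Y$, two of the $J$ coordinates share a label with probability at most $J^2/n$. By (1), this event contributes at most $\mathbb EJ^4/n=O(\mu^5\varphi)$ to $\mathbb ED^2$.

From now on we condition on $X$, $Y$ and distinct labels, and identify coordinates with their labels. The words in the table are still independent and uniform.

**Heavy blocks.** If the $J$ words occupy $J$ different cells of some row, every explaining pair needs $J$ labels, and $D=0$. The rows are independent, so $D>0$ has conditional probability at most $(J^2/m)^t$. By Cauchy–Schwarz and (1), heavy blocks contribute at most

$$m^{-t}\sqrt{\mathbb EJ^{4t+4}\cdot2e^{-t^2/3}}\ \le\ \sqrt2\,(11\mu)^2\,(484\mu)^t\,e^{-t^2/6}\,\varphi\ =\ O(\mu^2\varphi).$$

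The last step holds because $(968t^4)^te^{-t^2/6}$ is bounded.

**Light blocks.** Now $J\le6\mu$. Write $V=a_s^\beta$ and $V'=b_s^\beta$. By Observation 5, the following two conditions hold except with probability $O(\varphi)+J\bar\varphi=O(\mu\varphi)$.

(a) Both $V$ and $V'$ are thin.

(b) No word of $Y\setminus X$ lies inside $V$, and no word of $X\setminus Y$ lies inside $V'$.

Suppose that they hold and that $(A,A')$ explains $(V,V')$ with $|A\cup A'|<J$. Define

$$R=(X\cup Y)\setminus(A\cup A'),\qquad Q=A\setminus(X\cup Y),\qquad Q'=A'\setminus(X\cup Y).$$

If $k=|R|$, then $k\ge1$ and $|Q\cup Q'|\le k-1$.

By (b), $A\subseteq(X\setminus R)\cup Q$. All words of $(X\setminus R)\cup Q$ lie inside $V$, so their union is exactly $V$. This union is therefore thin and contains the words of $R\cap X$. In the same way, the words of $(Y\setminus R)\cup Q'$ have a thin union that contains the words of $R\cap Y$.

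Fix $R,Q,Q'$ and reveal all words with labels outside $R$. This determines the two unions. If they are thin, each of the $k$ unrevealed words must fall inside a prescribed thin set. This has probability at most $\bar\varphi^k$.

There are at most $J^k/k!$ choices of $R$. There are at most $(3n+1)^{k-1}\le(4n)^{k-1}$ choices of $(Q,Q')$, since each label of $Q\cup Q'$ lies in $Q$ only, in $Q'$ only, or in both. The total probability is at most

$$\sum_{k\ge1}\frac{J^k}{k!}(4n)^{k-1}\bar\varphi^{\,k}\ \le\ J\bar\varphi\,e^{4nJ\bar\varphi}\ \le\ e^{48}J\bar\varphi .$$

Light blocks therefore contribute $(6\mu)^2\cdot O(\mu\varphi)$. The three contributions sum to $O(\mu^5\varphi)=O(t^{20}\varphi)$. ∎

### B. Removing the bias

Each component of $z-Z$ is a sum of block deficits. These deficits come from the pairs $(a,\emptyset)$, $(\emptyset,b)$ and $(a,b)$ respectively, and Lemma 6 applies to all three. For $C$ large, the hypothesis of Theorem 2 gives $\eta\le1/14$.

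**Lemma 7.** *Every component of $Z$ has variance at most $5\psi\eta$. Moreover, for all $z,z'\in\mathcal Z$,*

$$\|F(z)-F(z')\|_\infty\ge\tfrac12\|z-z'\|_\infty .$$

*Proof.* Consider one of the three sums of deficits. Deleting a coordinate from $a\cup b$ affects only the block that this coordinate chose. By Lemma 6, the deficits of that block before and after the deletion are nonnegative integers with second moments at most $\eta$. Their means are thus also at most $\eta$. So the deletion changes the expected sum by at most $\eta$, and the change in the sum has second moment at most $2\eta$.

Apply Efron–Stein to the choices of the at most $2\psi$ coordinates and to the $B$ tables. For a coordinate, compare with the sum after deleting it. For a table, compare with the sum that omits its block. The variance is at most $4\psi\eta+B\eta\le5\psi\eta$.

Next let $G(z)=z-F(z)$. The sizes of $a\setminus b$, $b\setminus a$ and $a\cap b$ form the vector

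$$y=(z_3-z_2,\ z_3-z_1,\ z_1+z_2-z_3).$$

We can pass from $y$ to another such vector $y'$ through their componentwise minimum. This takes $\|y-y'\|_1\le7\|z-z'\|_\infty$ deletions and insertions, and all intermediate pairs are $\psi$-sparse. Hence

$$\|G(z)-G(z')\|_\infty\le7\eta\|z-z'\|_\infty\le\tfrac12\|z-z'\|_\infty .$$

The triangle inequality completes the proof. ∎

*Proof of Theorem 2.* Lemma 7 and the choice of $\hat z$ give

$$\|\hat z-z\|_\infty\le2\|F(\hat z)-F(z)\|_\infty\le4\|Z-F(z)\|_\infty .$$

Thus $\mathbb E\|\hat z-z\|_\infty^2\le16\cdot3\cdot5\psi\eta=O(t^{20}\psi\varphi)$. Each output of Algorithm 1 is an integer whose error is at most $4\|\hat z-z\|_\infty$. ∎

## IV. Lower bounds

For $0<\lambda\le d$, a *$\lambda$-sample* contains each coordinate of $[d]$ independently with probability $1-e^{-\lambda/d}$. We first show that the sketch of a sample usually hides many coordinates. We then show that hidden coordinates force an error.

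### A. Every design has false positives

Define $h(v)=-v\ln(1-e^{-v})$, with $h(0)=0$. Appendix B verifies that $h(v)\le\ln^22$ for all $v\ge0$. It also verifies that $\bar h(v)=h(\min\{v,\ln2\})$ is concave, nondecreasing and at least $h(v)$.

**Lemma 8.** *Let $I\subseteq[d]$ have size $\kappa d>0$, and fix sets $T_i\subseteq[N]$ of size at most $t$ for $i\in I$. Let $U$ be the union of the $T_i$ over the members of $I$ in a $\lambda$-sample. Put*

$$\Phi=\frac1d\,\big|\{i\in I:T_i\subseteq U\}\big|,\qquad v_j=\frac\lambda d\,\big|\{i\in I:j\in T_i\}\big| .$$

*Then:*

1. $\displaystyle\mathbb E\Phi\ge\kappa\exp\Big(-\frac1{\kappa\lambda}\sum_jh(v_j)\Big)$;
2. $\operatorname{Var}\Phi\le2t^2\,\mathbb E\Phi/\lambda$.

*In particular, $\Pr[\Phi<\tfrac12\mathbb E\Phi]\le8t^2/(\lambda\,\mathbb E\Phi)$.*

*Proof.* We may ignore cells with $v_j=0$. Cell $j$ belongs to $U$ with probability $1-e^{-v_j}$. Harris's inequality gives

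$$\Pr[T_i\subseteq U]\ge\prod_{j\in T_i}(1-e^{-v_j}).$$

Average over $i\in I$ and apply the inequality of arithmetic and geometric means. Cell $j$ occurs in a fraction $v_j/(\kappa\lambda)$ of the sets, which proves part 1.

For part 2, let

$$\Phi_j=\frac1d\,\big|\{i\in I:j\in T_i\subseteq U\}\big| .$$

Then $\Phi_j\le v_j/\lambda$ and $\sum_j\Phi_j\le t\Phi$. Let $O_j$ be the event that exactly one sampled set contains $j$. Removing a sampled coordinate $i$ lowers $\Phi$ by at most $\sum_{j\in T_i}\mathbf 1_{O_j}\Phi_j$. When $O_j$ holds, cell $j$ appears in this sum for just one sampled $i$. Efron–Stein and Cauchy–Schwarz therefore give

$$\operatorname{Var}\Phi\le t\sum_j\mathbb E\big[\mathbf 1_{O_j}\Phi_j^2\big]\le\frac t\lambda\sum_jv_j\,\mathbb E\big[\mathbf 1_{O_j}\Phi_j\big].\tag{2}$$

Condition on exactly $k$ of the sets containing $j$ being sampled. They form a uniform $k$-subset of those sets, independent of the rest of the sample. Since $\Phi_j$ is monotone in the sample, its conditional mean is nondecreasing in $k$. It is zero for $k=0$. Consequently,

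$$\mathbb E\big[\mathbf 1_{O_j}\Phi_j\big]\le\frac{\Pr[O_j]}{\Pr[j\in U]}\,\mathbb E\Phi_j\le\frac{2v_j}{e^{v_j}-1}\,\mathbb E\Phi_j .$$

Here we used $\Pr[O_j]=(dv_j/\lambda)(e^{\lambda/d}-1)e^{-v_j}\le2v_je^{-v_j}$. Substituting in (2) and using $v^2\le e^v-1$ proves part 2. The last assertion is Chebyshev's inequality. ∎

### B. False positives force an error

Given a realization of $S_1,\dots,S_d$ and a set $W\subseteq[N]$, say that $W$ *hides* $i$ if $S_i\subseteq W$.

**Lemma 9.** *There is an absolute constant $C_0$ with the following property. Suppose that $0<\sigma\le\psi/4$ and $0<\gamma\le1$ satisfy*

$$\gamma d\ge2\psi,\qquad \sigma^2\ge C_0\psi,\qquad \sigma\gamma\ge C_0(\Delta+1)^2.\tag{3}$$

*Suppose also that, for every realization of the OR-sketch, the sketch of a $(\psi-2\sigma)$-sample hides at least $\gamma d$ coordinates with probability at least $0.9$. Then all the conclusions of Theorem 3 hold for this OR-sketch.*

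*Proof.* We choose a random input independently of the sketch. Put $\lambda=\psi-2\sigma$. Each coordinate is independently declared

- *bulk*, with probability $1-e^{-\lambda/d}$;
- *left*, with probability $\sigma/d$;
- *right*, with probability $\sigma/d$;
- unused otherwise.

Each left or right coordinate tosses a fair coin. Let $a$ consist of the bulk and all coordinates whose coin shows heads. Let $b$ consist of all left coordinates.

We have $\mathbb E|a|\le\psi-\sigma$ and $\mathbb E|b|=\sigma$. By Chebyshev's inequality, both vectors are $\psi$-sparse except with probability $2\psi/\sigma^2\le2/C_0$. An estimator with the guarantee in question would thus succeed on this distribution with probability above $1/2$. We show that this is impossible for every fixed value of the randomness of the sketch and the estimator.

Reveal the bulk, which is a $\lambda$-sample, and let $W$ be its sketch. Except with probability $0.1+1/C_0$, the bulk has at most $\psi$ coordinates and $W$ hides at least $\gamma d$ coordinates. In that case $W$ hides at least $\gamma d/2$ coordinates outside the bulk.

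Put $M=\sigma\gamma/2$. Given the bulk, the number of hidden left coordinates is binomial with mean at least $M$. The same holds for hidden right coordinates. Except with probability $8/M$, both numbers are at least $M/2$.

Reveal the types of all coordinates. Match hidden left coordinates with hidden right coordinates by a fixed rule, forming at least $M/2$ pairs. Reveal the number of heads in each pair, and all coins outside the pairs. Except with probability $8/M$, the number $k$ of pairs with exactly one head is at least $M/8$.

The revealed information determines $b$ and $|a|$. It also determines $a_s$, because the paired coordinates are hidden by $W$. So it determines the estimate. But in each of the $k$ pairs, the head is equally likely to be on either side, independently of the other pairs. Hence $\mathrm{IP}(a,b)$ is a known integer plus a $\mathrm{Bin}(k,1/2)$ variable. The estimate is within $\Delta$ of it with conditional probability at most $(2\Delta+1)/\sqrt k$.

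The total success probability is at most

$$0.1+\frac1{C_0}+\frac{16}M+(2\Delta+1)\sqrt{\frac8M}\,.$$

By (3), this is below $1/2$ when $C_0$ is large.

For estimating $|a|$ from $a_s$, reveal instead everything except the coins of the hidden left coordinates. Then $a_s$ is determined, while $|a|$ is a known integer plus a $\mathrm{Bin}(k,1/2)$ variable with $k\ge M/2$. The same bound follows. ∎

### C. Bounded weight

*Proof of Theorem 3, case 1.* Take $\sigma=\psi/(4t)$, so that $\lambda=\psi(1-\frac1{2t})$. Fix a realization of the sketch and apply Lemma 8 with $I=[d]$ and $T_i=S_i$.

We have $\sum_jv_j\le\lambda t$ and $\lambda t/N\le\ln2$. The properties of $\bar h$ give $\sum_jh(v_j)\le Nh(\lambda t/N)$. Therefore

$$\mathbb E\Phi\ge\big(1-e^{-\lambda t/N}\big)^t\ge\Big(\frac\lambda\psi\Big)^t\varphi\ge\frac\varphi2 ,$$

where the second inequality uses the concavity of $1-e^{-x}$.

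By Lemma 8, $\Phi\ge\varphi/4$ except with probability $32t^2/(\psi\varphi)\le32/C$. Take $\gamma=\varphi/4$. The conditions (3) follow from $q\varphi\ge Ct^2$, $d\ge\psi q$ and $\psi\ge q$. Lemma 9 applies. ∎

### D. Unrestricted weight

We reduce to bounded weight by discarding cells that are almost always set, and then discarding the few coordinates that still have many cells.

*Proof of Theorem 3, case 2.* Write $\varphi_*=e^{-r\ln^22}$. Take $\sigma=\psi/(4r)$, so that $\lambda=\psi(1-\frac1{2r})$ and $N/\lambda\le2r$. Fix a realization of the sketch, and let $W$ be the sketch of a $\lambda$-sample.

Put $w_j=\frac\lambda d|\{i:j\in S_i\}|$, and call cell $j$ *busy* if $w_j>12r$. Let $\Lambda$ be the fraction of coordinates $i$ for which $S_i$ contains a busy cell outside $W$. Since $we^{-w}$ decreases for $w\ge1$,

$$\mathbb E\Lambda\le\sum_{j\text{ busy}}\frac{w_j}\lambda e^{-w_j}\le24r^2e^{-12r}.$$

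By Markov's inequality, $\Lambda>\varphi_*/40$ has probability at most $960r^2e^{-11.5r}$. This is below $0.05$ for $r\ge1$.

Let $T_i$ be $S_i$ with its busy cells removed. The average size of $T_i$ is at most $12rN/\lambda\le24r^2$. So the set $I=\{i:|T_i|\le48r^3\}$ has density $\kappa\ge1-\frac1{2r}$.

Apply Lemma 8 to $I$, with $48r^3$ in place of $t$. We have $h\le\ln^22$ and

$$\frac N{\kappa\lambda}\le r\Big(1-\frac1{2r}\Big)^{-2}\le r+3 .$$

Hence $\mathbb E\Phi\ge\frac12e^{-(r+3)\ln^22}\ge\varphi_*/10$. It follows that $\Phi\ge\varphi_*/20$ except with probability $O(r^6/(\psi\varphi_*))$, which is below $0.05$ for $C$ large.

A coordinate counted by $\Phi$ and not by $\Lambda$ is hidden by $W$. So with probability at least $0.9$, the set $W$ hides at least $\gamma d$ coordinates, where $\gamma=\varphi_*/40$. The conditions (3) follow from $q\varphi_*\ge Cr^6$, $d\ge\psi q$ and $\psi\ge q$. Lemma 9 applies. ∎

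### E. The optimal lengths

*Proof of Theorem 1.* We use three simple facts.

- An integer-valued estimator with mean square error at most $(\Delta+1)^2/3$ is within $\Delta$ with probability at least $2/3$. So Theorem 2 gives accuracy $\Delta$ once $Ct^{20}\varphi\le1/(3q)$. Its condition $\psi\ge t^4$ holds below because $t=O(\log q)$ and $\psi\ge q\ge q_0$.
- A sketch can be padded with unused cells. Ruling out one length therefore rules out all smaller lengths.
- We have $\mathrm{Ham}(a,b)=|a|+|b|-2\,\mathrm{IP}(a,b)$, and Theorem 3 gives $|a|$ and $b$ to the estimator. So its lower bounds also apply to Hamming distance.

**Unrestricted weight.** Let $t$ be the least positive integer with $2^t\ge3Ct^{20}q$. Then $t=\log_2q+O(\log\log q)$. For $N=\lceil t\psi/\ln2\rceil$ we have $t\le r\ln 2$ and $\varphi\le2^{-t}$, which proves the upper bound.

For the lower bound, take $N=\lfloor\psi(\ln q-7\ln\ln q)/\ln^22\rfloor$. For $q\ge q_0$ we have $r\ge1$ and $qe^{-r\ln^22}\ge\ln^7q\ge Cr^6$. Case 2 of Theorem 3 applies.

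**Weight at most $t$.** Fix an absolute constant $K\ge2$ such that $(K/2)^t\ge3Ct^{20}$ for all integers $t\ge1$. For $N=\lceil Kt\psi q^{1/t}\rceil$ we have $u\le\ln2$ and $\varphi\le u^t\le K^{-t}/q$. This proves the upper bound.

For the lower bound, suppose first that $q^{1/t}\ge4K$, and take $N=\lfloor t\psi q^{1/t}/K\rfloor$. Then $Kq^{-1/t}\le u\le1/2$, so

$$q\varphi\ge q(u/2)^t\ge(K/2)^t\ge Ct^2 .$$

Case 1 of Theorem 3 applies. If instead $q^{1/t}<4K$, then $t\psi q^{1/t}\le4K\psi\log_2q$, and the unrestricted lower bound suffices. ∎

## V. Summary and open questions

For $q\ge q_0$ and $d\ge\psi q$, we determined the least length of an OR-sketch that estimates inner product, Hamming distance or cardinality with additive error $\Delta$ and probability $2/3$. The bound is tight up to an absolute constant for each weight $t\le\log_2q$. For unrestricted weight, it is tight including the leading constant. This answers the two questions of [1] for sketches that merge by bitwise OR.

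Three questions remain. First, Algorithm 1 uses exhaustive search and the table of expectations $F$, and our constants are large. We make no claim of practical performance, and a fast estimator with the same error would be useful. Second, the powers of $t$ in Theorems 2 and 3 differ, which leaves the $\psi\ln\ln q$ term undetermined. Third, we have not determined the optimal dependence on a vanishing failure probability.

## Appendix A. Proof of Observation 5

Let $k\le\mu(1+2/t)$ be the number of words. By (1), $k/m\le u(1+5/t)$.

Suppose first that $u\le1/t$. Then $u\le\theta e^u\le\theta(1+2/t)$, so $k\le(1+17/t)\theta m$. In this case the union is always thin.

Now suppose that $u>1/t$. Since $u\le\ln2$, we have $t\ge2$. As $m\ge t^4$, it follows that $k/(m-1)\le u(1+11/t)$. By concavity, the expected fraction of occupied cells in a row is

$$1-(1-1/m)^k\le1-e^{-k/(m-1)}\le(1+11/t)\theta .$$

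Also $\theta m\ge\mu/4$ by (1), and $k\le3\mu$. By McDiarmid's inequality, the number of occupied cells in a row exceeds its mean by $\theta m/t$ with probability at most $e^{-\mu/(24t^2)}\le e^{-t^2/24}$.

The union therefore fails to be thin with probability at most $te^{-t^2/24}=O((2t)^{-t})$. This is $O(\varphi)$, because $\theta\ge u/2>1/(2t)$. ∎

## Appendix B. Properties of $h$

For $v>0$,

$$h'(v)=-\ln(1-e^{-v})-\frac v{e^v-1},\qquad h''(v)=\frac{e^v\big(v-2(1-e^{-v})\big)}{(e^v-1)^2}.$$

We have $h''\le0$ on $(0,\ln2]$ and $h'(\ln2)=0$. So $h$ is concave and nondecreasing on $[0,\ln2]$, and $h(\ln2)=\ln^22$.

With $x=e^{-v}$ we have $h(v)=\ln x\,\ln(1-x)$, which is unchanged when $x$ is replaced by $1-x$. Every value that $h$ takes beyond $\ln2$ is therefore also taken below $\ln2$. Hence $h\le\ln^22$ everywhere, and $\bar h$ is a concave, nondecreasing upper bound for $h$. ∎
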